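# Top-coded expectile regression: identification, sharp rates and the role of envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every expectile depends on the whole upper tail of the response, and top coding hides that tail. We show that expectiles can nevertheless be recovered when they are linear in a continuous predictor vector at all levels. Suppose that the censoring probability is bounded away from zero and that the uncensored parts of the conditional distributions are nonempty and have no gaps. Then the conditional mean is identified if and only if the visible part of the model is not a location–scale model. In that case, every expectile that falls below the top code somewhere is identified too.

We also find the rate of estimation in terms of the departure $\Delta$ from location–scale form. This is done for a fixed number of predictors, under smoothness and positivity conditions on a sufficiently wide window of uncensored values. If $n\Delta^6\to\infty$, a moment estimator attains the rate $n^{-1/2}\Delta^{-2}$. Neither the condition nor the rate can be improved in general.

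Finally, suppose that the slope at one uncensored level has an envelope of dimension at most $u$, that the predictor covariance has distinct eigenvalues, and that the heteroscedasticity involves more than $2u$ principal components. Then no condition on $\Delta$ is needed, and the sharp worst-case rate is $n^{-1/6}$.

**Keywords and phrases:** Censored regression, envelope model, expectile regression, identification, minimax rate.

**Contents**

1. Introduction
2. Top-coded expectile regression
3. Estimation
4. Theoretical results
5. A family of examples
6. Discussion and future work

Supplementary Material; References

## 1. Introduction

Expectile regression (ER) describes the distribution of a response given predictors through a family of asymmetric least squares fits [14]. The fit at level $\pi=1/2$ is the mean regression. Unlike a quantile, an expectile responds to the size of the extreme observations. This is useful for incomes and losses, where a few large values carry much of the total.

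Chen, Su, Yang and Ding [5] combined ER with the envelope model of [7]. Their envelope expectile regression (EER) gains efficiency by discarding combinations of the predictors that are irrelevant to a given expectile. They closed by asking for a version that handles censored responses, with top-coded incomes as the example. The first obstacle is identification. If all values above $c$ are recorded as $c$, the hidden values can be raised at will without changing the data, and this raises every expectile, however low its level.

Earlier work avoids this obstacle in several ways. One can specify the tail parametrically [19, 1] or assume symmetric errors [17]. Errors that are independent of the predictors allow the slopes to be estimated [13], and location–scale structure allows quantiles to be extrapolated across predictor values [4]. One can also rely on predictor values at which censoring vanishes, as in [2]. Quantiles commute with top coding, which is the basis of censored quantile regression [16], its envelope version [23] and recent extensions such as [22]. They do not recover the mean. Existing censored ER methods [18, 6] use inverse probability weights for random censoring. These require every response value to have some chance of being observed, which top coding rules out.

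We assume instead what is implicit when linear ER is fitted across all levels: every conditional expectile is linear in the predictors. Under the regularity conditions of Section 4, we obtain three results.

1. The conditional mean is identified exactly when the visible part of the model is *not* of location–scale form. No parametric tail, symmetry or vanishing censoring is used. Under the same censoring, linearity of all conditional quantiles never identifies the mean.
2. If the model departs from location–scale form by $\Delta$, the sample size needed for consistency is of order $\Delta^{-6}$. Below this size the worst-case error stays of order one. Above it the sharp rate is $n^{-1/2}\Delta^{-2}$, which is the root-$n$ rate for a fixed model.
3. An envelope removes this threshold when the heteroscedasticity is sufficiently spread over the principal components. The worst-case rate becomes $n^{-1/6}$, and the rate above the threshold improves to $n^{-1/2}\Delta^{-1}$.

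To our knowledge, these are the first point-identification and rate results for top-coded ER that do not rely on the assumptions reviewed above.

The proofs rest on a geometric observation. Linear expectiles make the graph of the integrated distribution function a ruled surface, and two competing means give two rulings of the same surface. Theorem 1 adapts the classical fact that a doubly ruled surface is a plane or a quadric [11]. The rates need a quantitative version, which we prove. Its third-order nature parallels the characterization of quadrics by their cubic form [15]. The exponents $1/4$ and $1/6$ also occur in finite mixtures [3, 12], and $1/4$ occurs in moment models with a singular Jacobian [10].

Section 2 sets up the model and Section 3 defines the estimators. Section 4 states the theorems. Section 5 constructs the examples used for the lower bounds, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

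For an affine function, $\|\cdot\|$ is the Euclidean norm of its coefficient vector. We write $a_+=\max(a,0)$. The letter $C$ denotes positive constants that depend only on the dimension and on the quantities held fixed in our conditions. The symbol $O_p$ is uniform over the class of distributions under discussion.

## 2. Top-coded expectile regression

### 2.1. Expectile regression with a top code

Let $\mathbf X$ take values in an open convex set $\mathcal X\subset\mathbb R^p$, and let $Y^*$ have a finite conditional mean $m(\mathbf x)$. We observe $n$ independent copies of $(\mathbf X,Y)$, where $Y=\min(Y^*,c)$. Define
$$L(\mathbf x,t)=\mathrm E\{(t-Y^*)_+\mid \mathbf X=\mathbf x\}.$$
Its right derivative in $t$ is the conditional distribution function $F$, and its second derivative, where it exists, is the density $f$. The observed distribution determines $L$ for $t\le c$.

Put $\rho=1/\pi-2\in(-1,\infty)$. We index levels by $\pi$ or by $\rho$, as convenient. The first-order condition in [14] says that the conditional expectile $e_\rho(\mathbf x)$ is the unique solution $e$ of
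$$m(\mathbf x)=e+\rho L(\mathbf x,e).\tag{2.1}$$
For a nondegenerate distribution, $e_\rho$ is continuous and strictly decreasing in $\rho$. Its values fill the interior of the convex hull of the support.

**Remark 1.** A single level is not enough. If censoring has positive probability at every $\mathbf x$, moving the censored mass upward turns any function above $e_\pi$ into the $\pi$th expectile. When $\mathcal X$ is bounded, every slope is therefore compatible with the data, including every slope that satisfies an envelope constraint.

We consider the linear model at all levels,
$$e_\pi(\mathbf x)=\mu_\pi+\boldsymbol\beta_\pi^T\mathbf x,\qquad \pi\in(0,1),\ \mathbf x\in\mathcal X.\tag{2.2}$$
In particular $m(\mathbf x)=m_0+\mathbf m_1^T\mathbf x$. Let $\ell_\rho(\mathbf x)=L(\mathbf x,e_\rho(\mathbf x))$. By (2.1), $\ell_\rho$ is affine for $\rho\ne0$, and by continuity it is affine for $\rho=0$. Hence
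$$m=e_\rho+\rho\ell_\rho,\qquad \mathrm E\{(e_\rho(\mathbf X)-Y)_+-\ell_\rho(\mathbf X)\mid\mathbf X\}=0\ \text{ on }\{e_\rho(\mathbf X)\le c\}.\tag{2.3}$$
The moment condition involves only observed variables.

Call a level *visible* if $e_\rho(\mathbf x)<c$ for some $\mathbf x\in\mathcal X$. Call the model *visibly location–scale* if the functions $\ell_\rho$ at visible levels are all multiples of one positive affine function $\sigma$. This holds when $Y^*=m(\mathbf X)+\sigma(\mathbf X)\epsilon$ with $\epsilon$ independent of $\mathbf X$.

### 2.2. Departure from location–scale form

Choose the origin in $\mathcal X$, a closed ball $\mathbb B\subset\mathcal X$ of radius $r_0$ around it, and a window $[t_1,t_2]$ inside the range of the expectiles at the origin, with $t_2<c$. The expectile with intercept $t$ has level $\rho(t)=(m_0-t)/L(\mathbf 0,t)$. Define $\mathbf b(t)$ by
$$\ell_{\rho(t)}(\mathbf x)=L(\mathbf 0,t)\{1+\mathbf b(t)^T\mathbf x\}.$$
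By (2.3), this expectile has slope
$$\mathbf s(t)=\mathbf m_1-(m_0-t)\mathbf b(t).\tag{2.4}$$
Thus $\mathbf b(\mu_\pi)=(\boldsymbol\beta_\pi-\boldsymbol\beta_{1/2})/(\mu_\pi-\mu_{1/2})$ for $\pi\neq1/2$. In a location–scale model this ratio is the constant $\nabla\sigma/\sigma(\mathbf 0)$. We measure the departure from that form by
$$\Delta=\max_{t,t'\in[t_1,t_2]}\|\mathbf b(t)-\mathbf b(t')\|.$$

### 2.3. The envelope constraint

The envelope at level $\pi$ is the smallest reducing subspace of $\boldsymbol\Sigma_{\mathbf X}=\mathrm{Var}(\mathbf X)$ that contains $\boldsymbol\beta_\pi$ [5]. Suppose that $\boldsymbol\Sigma_{\mathbf X}$ has distinct eigenvalues, and let $\mathcal S_j$ be the union of all subspaces spanned by $j$ of its eigenvectors. The envelope has dimension at most $u$ exactly when $\boldsymbol\beta_\pi\in\mathcal S_u$. We write $\hat{\mathcal S}_j$ for the same set formed from the sample covariance matrix.

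## 3. Estimation

Fix a large constant $K$. A *candidate mean* is an affine function $\tilde m$ with $\|\tilde m\|\le K$. A triple $(e,\ell,\tilde\rho)$, with $e$ and $\ell$ affine, is *admissible* for $\tilde m$ if
$$e+\tilde\rho\ell=\tilde m,\qquad -1\le\tilde\rho\le K,\qquad \|\ell\|\le K,\qquad e(\mathbf 0)\in[t_1,t_2].$$
As in [8], we use a continuum of indicator instruments to enforce (2.3). We multiply them by the monomials $\mathbf x^{\mathbf j}$ of degree at most three:
$$R_n(e,\ell)=\max_{|\mathbf j|\le3}\ \sup_{0<r\le r_0}\Big|\frac1n\sum_{i=1}^n\mathbf X_i^{\mathbf j}\,I(\|\mathbf X_i\|\le r)\{(e(\mathbf X_i)-Y_i)_+-\ell(\mathbf X_i)\}\Big|.$$
The minimizations below need only be accurate to within $n^{-1/2}$.

**Step 1:** For each candidate mean, compute
$$Q_n(\tilde m)=\sup_{t\in[t_1,t_2]}\inf\{R_n(e,\ell):(e,\ell,\tilde\rho)\text{ admissible for }\tilde m,\ e(\mathbf 0)=t\},$$
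with $\inf\emptyset=\infty$.

**Step 2:** Let $\hat m$ minimize $Q_n$.

**Step 3:** For a level $\pi$, let $\hat e_\pi$ be the affine solution of
$$\sum_{i:\mathbf X_i\in\mathbb B}(1,\mathbf X_i^T)^T\{e(\mathbf X_i)+\rho(e(\mathbf X_i)-Y_i)_+-\hat m(\mathbf X_i)\}=0.\tag{3.1}$$

To impose an envelope of dimension at most $u$ at level $\pi$, minimize instead
$$Q_n(\tilde m)+R_n(e,\ell)+\mathrm{dist}(\nabla e,\hat{\mathcal S}_u)\tag{3.2}$$
over candidate means and their admissible triples with $\tilde\rho=1/\pi-2$. Denote the resulting estimators of $m$ and $e_\pi$ by $\hat m^{E}$ and $\hat e_\pi^{E}$.

## 4. Theoretical results

We begin with identification, which requires no smoothness.

(C1) Model (2.2) holds, and $\mathbf X$ has a positive density on $\mathcal X$.

(C2) $\inf_{\mathbf x}\Pr(Y^*\ge c\mid\mathbf x)>0$. For every $\mathbf x$, the set $\{t<c:F(\mathbf x,t)>0\}$ is nonempty, and $F(\mathbf x,\cdot)$ is strictly increasing on it.

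A quantity is *identified* if it takes the same value under all distributions that satisfy (C1) and give the same law of $(\mathbf X,Y)$.

**Theorem 1.** *Assume (C1) and (C2).*

*(a) If the model is not visibly location–scale, then $m$ and all visible expectiles are identified.*

*(b) If it is visibly location–scale with scale $\sigma$, then the identified set for $m$ contains $\{m+k\sigma:k\ge0\}$ and is contained in $\{m+k\sigma:k\in\mathbb R\}$. No expectile is identified.*

There is no analogue of (a) for linear quantile regression. Under (C2), one can add a positive constant to all quantiles above a sufficiently high level. This preserves linearity and the observed law, but changes the mean.

For the rates, fix $h>0$ with $t_2+h<c$. At $\mathbf x=\mathbf 0$, define
$$H(t)=L+(m_0-t)F,\qquad \Theta(t)=\frac{fL^3}{(HF)^{3/2}}.$$

(C3) The density of $\mathbf X$ on $\mathbb B$ lies in $[1/K,K]$. Also $\mathrm EY^2\le K$ and $\|m\|\le K$.

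(C4) On $\mathbb B\times[t_1-h,t_2+h]$, the function $L$ has continuous derivatives of orders $0$ to $4$, bounded by $K$, and $L$, $F$, $1-F$ and $f$ are at least $1/K$. For $t\in[t_1,t_2]$, we have $\rho(t)\le K$, $\|\ell_{\rho(t)}\|\le K$, and $e_{\rho(t)}\le c$ on $\mathbb B$.

(C5) $\Theta(t_1)\le\Theta(t_2)/2$.

Let $\mathcal P$ be the class defined by (C1) and (C3)–(C5). Let $\mathcal P(\Delta_n)$ be its subclass with $\Delta\ge\Delta_n$.

**Remark 2.** Condition (C5) only asks that the window reach far enough down. Suppose that the density at the origin is continuous and positive between the lower end of the support and $t_2$. Since $d\rho/dt=-H/L^2$,
$$\frac{d}{d\rho}\frac1L=\frac FH,\qquad \frac d{d\rho}\Big(\frac HF\Big)^{1/2}=\frac\Theta2 .$$
If $\Theta$ stayed bounded away from zero, then $F/H=O(\rho^{-2})$ and $1/L$ would be bounded. But $L\to0$ as $\rho\to\infty$. So some $t_1$ always satisfies (C5).

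**Theorem 2.** *(a) If $n\Delta_n^6\to\infty$, then uniformly over $\mathcal P(\Delta_n)$,*
$$\|\hat m-m\|=O_p(n^{-1/2}\Delta_n^{-2}).$$
*For fixed $\pi$, the same bound holds for $\|\hat e_\pi-e_\pi\|$ over the members with $\mu_\pi\in[t_1,t_2]$.*

*(b) Over the members of $\mathcal P$ with $\mathbf b\equiv\mathbf 0$ on the window, which include the homoscedastic ones, $\|\hat{\mathbf m}_1-\mathbf m_1\|=O_p(n^{-1/4})$.*

The estimator does not use the value of $\Delta$. The next theorem shows that the threshold and both rates are sharp.

**Theorem 3.** *Fix $p$ and $\pi$. The constants defining $\mathcal P$, and constants $\Delta_0,\gamma>0$, can be chosen so that the following hold for $0<\Delta_n\le\Delta_0$ and every estimator $\check m$.*

*(a) $\displaystyle\sup_{\mathcal P(\Delta_n)}\Pr(\|\check m-m\|\ge\gamma)\ge\tfrac14\exp(-Cn\Delta_n^6)$.*

*(b) If $n\Delta_n^6\ge1$, then $\displaystyle\sup_{\mathcal P(\Delta_n)}\Pr(\|\check m-m\|\ge\gamma n^{-1/2}\Delta_n^{-2})\ge\gamma$.*

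*Both bounds also hold for estimating $e_\pi$, over the members with $\mu_\pi\in[t_1,t_2]$.*

*(c) There are a homoscedastic $P_0\in\mathcal P$ and, for large $n$, laws $P_n\in\mathcal P$ whose mean slopes differ from that of $P_0$ by $n^{-1/4}$, while the Kullback–Leibler divergence between the observed samples stays bounded.*

The transition is abrupt. When $\Delta_n\asymp n^{-1/6}$, no estimator is uniformly consistent. As soon as $\Delta_n/n^{-1/6}\to\infty$, the error is $o_p(n^{-1/6})$.

We now add the envelope. Fix $\pi$ and an integer $u$ with $1\le u<p/2$.

(C6) The law of $\mathbf X$ is fixed and has finite fourth moments, and $\boldsymbol\Sigma_{\mathbf X}$ has distinct eigenvalues. Moreover $\mu_\pi\in[t_1,t_2]$, $\boldsymbol\beta_\pi\in\mathcal S_u$, and
$$\mathrm{dist}(\mathbf s(t)-\boldsymbol\beta_\pi,\ \mathcal S_{2u})\ge|t-\mu_\pi|/K,\qquad t\in[t_1,t_2].\tag{4.1}$$

In a location–scale model, (4.1) holds for some $K$ exactly when $\nabla\sigma$ has more than $2u$ nonzero coordinates in the eigenbasis. The number $2u$ appears for the same reason as in sparse recovery [9].

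**Theorem 4.** *Let $\mathcal P^E$ consist of the members of $\mathcal P$ that satisfy (C6). The error $\|\hat m^E-m\|+\|\hat e^E_\pi-e_\pi\|$ is*

*(a) $O_p(n^{-1/6})$ uniformly over $\mathcal P^E$;*

*(b) $O_p(n^{-1/2}\Delta_n^{-1})$ over the members with $\Delta\ge\Delta_n$, if $n\Delta_n^6\to\infty$;*

*(c) $O_p(n^{-1/4})$ over the members with $\Delta=0$.*

*For a suitable law of $\mathbf X$ and suitable constants, no estimator of $\boldsymbol\beta_\pi$ improves the rate in (a), or the rate in (b) when $\Delta_n\le\Delta_0$.*

Part (c) covers location–scale models whose expectiles are unidentified without the envelope. Some condition like (4.1) is needed. If $\nabla\sigma$ lies in the envelope, then the alternatives in Theorem 1(b) also satisfy the envelope constraint.

## 5. A family of examples

This section shows that (2.2) contains an infinite-dimensional family of models that are not location–scale.

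Let $0<c<c'<1$. Take a smooth function $\chi$ with compact support in $(c',1)$ such that $\int\chi=0$ and $\int t\chi(t)\,dt=1$. For small $d$, the base law has atoms of mass $1/4$ at $0$ and $1$, and density $1/2+d\chi$ between them. Its mean is $m_0=1/2+d$. Let $L_0$ be its integrated distribution function, restricted to $[0,1]$, and put
$$F_0=L_0',\qquad H_0(\tau)=L_0(\tau)+(m_0-\tau)F_0(\tau)>0.$$
On $[0,c']$, the function $L_0$ does not depend on $d$.

Choose a number $k$ and a smooth function $q$ on $[0,1]$ with $q(0)=0$. Set $b=(q+kF_0)/H_0$. For a scalar predictor $z$, consider the curve $\tau\mapsto(e,\ell)$ given by
$$e=m_0+kz+(\tau-m_0)\{1+b(\tau)z\},\qquad \ell=L_0(\tau)\{1+b(\tau)z\},\qquad0\le\tau\le1.\tag{5.1}$$
At $z=0$ this is the graph of $L_0$. For small $|z|$, it is therefore the graph of a smooth function $L(z,\cdot)$ with $L_{tt}>0$ and $0<L_t<1$. It starts at $(0,0)$ and ends on the line $\ell=e-m_0-kz$.

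Extend $L(z,\cdot)$ by zero on the left and by that line on the right. The result is convex, and it is the integrated distribution function of a law with mean $m_0+kz$. Moreover,
$$m_0+kz-e=\frac{m_0-\tau}{L_0(\tau)}\,\ell,$$
and the ratio ranges over $(-1,\infty)$ for $0<\tau<1$. By (2.1), all the expectiles are affine in $z$. Call this model $M(d,k,q)$.

The expectile with intercept $t$ has slope
$$s(t)=\{kL_0(t)-(m_0-t)q(t)\}/H_0(t).$$
Differentiating $L$ once and twice along this line gives
$$L(0,t)=L_0(t),\qquad L_z(0,t)=q(t),\qquad L_{zz}(0,t)=-2sq'-s^2/2,\qquad 0\le t\le c'.\tag{5.2}$$
So the mean parameters $d$ and $k$ have no effect on the uncensored distribution to first order in $z$. The models $M(0,1,0)$ and $M(0,-1,0)$ have opposite mean slopes, yet they agree below $c'$ to second order. This third-order contact produces the exponent $1/6$.

## 6. Discussion and future work

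Top coding does not prevent distribution-free expectile regression, provided that the levels are used together. The difficult cases are the familiar location–scale models and their neighbors. There an envelope can change the rate of convergence and can decide identification.

The identification comes from functional form. By (2.1), linearity of a low expectile restricts the hidden tail, so the conclusions are only as credible as (2.2). Our results concern fixed $p$ and a fixed window, and the criterion in Step 2 is nonconvex. We have not studied limit distributions, efficiency constants or numerical performance. These questions remain open, as does the choice of the window and of $u$ from the data.

## Supplementary Material: Technical proofs

### S.1. Proof of Theorem 1

Let a second model, marked by tildes, give the same observed law, and put $\delta=\tilde m-m$. If $t=e_\rho(\mathbf x)<c$, then (2.1) shows that $t$ is also an expectile of the second model, with
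$$\tilde\rho=\rho+\delta(\mathbf x)/\ell_\rho(\mathbf x),\qquad \tilde\ell_{\tilde\rho}(\mathbf x)=\ell_\rho(\mathbf x).\tag{S.1}$$
This holds at first for almost every $\mathbf x$. It extends to all $\mathbf x$ by continuity, because the bound $(1+\tilde\rho)\ell_\rho\ge(c-t)\inf_{\mathbf x}\Pr(Y^*\ge c\mid\mathbf x)$ keeps $\tilde\rho$ locally away from $-1$.

We claim that if $\delta\ne0$, then $\ell_\rho$ is a multiple of $\delta$ at every visible level. Suppose that this fails at $\rho_0$. Choose a short open segment $\mathbf x_0+z\boldsymbol\omega$, containing $z=0$, on which $e_{\rho_0}<c$, $\delta$ has no zero, and $\ell_{\rho_0}/\delta$ is not constant.

In the coordinate $\xi=z/\delta$, write
$$\ell_\rho/\delta=A(\rho)+B(\rho)\xi,$$
and define $\tilde A,\tilde B$ in the same way. These coefficients are continuous, and $B(\rho_0)\neq0$. Let $J=(\rho_0,\rho_1)$ be the largest such interval on which $B$ has no zero. By (S.1),
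$$(\tilde\rho-\rho)\{A(\rho)+B(\rho)\xi\}=1=(\tilde\rho-\rho)\{\tilde A(\tilde\rho)+\tilde B(\tilde\rho)\xi\}.\tag{S.2}$$

For $\rho\in J$, the first equality makes $(\rho,\xi)\mapsto(\rho,\tilde\rho)$ a homeomorphism onto a connected open set. On that set $\tilde B(\tilde\rho)\ne0$, since otherwise $(\tilde\rho-\rho)\tilde A(\tilde\rho)=1$ would hold for an interval of $\rho$.

The first equality in (S.2) now shows that $(\tilde\rho-\rho)\xi$ is affine in $\tilde\rho$ for fixed $\rho$. The second shows that it is affine in $\rho$ for fixed $\tilde\rho$. Hence
$$(\tilde\rho-\rho)\xi=a_0+a_1\rho+a_2\tilde\rho+a_3\rho\tilde\rho\tag{S.3}$$
on small rectangles, and by connectedness on the whole set. Compare the two affine functions of $\tilde\rho$ given by (S.2) and (S.3), and evaluate them at $\tilde\rho=\rho$. This gives
$$1/B(\rho)=a_0+(a_1+a_2)\rho+a_3\rho^2.\tag{S.4}$$
Thus $B$ cannot tend to zero at a finite point, and $\rho_1=\infty$.

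Set $\xi=0$ and let $\rho\to\infty$. Then $\tilde\ell_{\tilde\rho}(\mathbf x_0)=\ell_\rho(\mathbf x_0)\to0$, so $\tilde\rho\to\infty$. Dividing (S.3) by $\rho\tilde\rho$ yields $a_3=0$. Multiplying (S.3) by $L(\mathbf x_0,t)$ then gives
$$a_0L(\mathbf x_0,t)+a_1\{m(\mathbf x_0)-t\}+a_2\{\tilde m(\mathbf x_0)-t\}=0$$
on an interval of $t$. By (C2), $L$ is strictly convex there. Hence $a_0=0$ and $a_1+a_2=0$, which contradicts (S.4). The claim follows.

In case (a), the claim forces $\delta=0$. Equation (2.1) then identifies each visible expectile on an open set of $\mathbf x$, and hence everywhere. In case (b), the claim gives the outer inclusion.

For the inner inclusion, let $z^*=\sup_{\mathbf x}\{c-m(\mathbf x)\}/\sigma(\mathbf x)$. Consider the conditional law of $(Y^*-m)/\sigma$. At visible levels, its expectiles $-\rho\ell_\rho/\sigma$ and the values $\ell_\rho/\sigma$ of its integrated distribution function do not depend on $\mathbf x$. These expectiles fill the interval from the lower end of the support to $z^*$. So the standardized laws all agree on $(-\infty,z^*)$.

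Let $\epsilon$ have one of these laws and be independent of $\mathbf X$. By (C2), $z^*$ is finite and $\Pr(\epsilon\ge z^*)>0$. For $\lambda\ge0$, the response
$$m(\mathbf X)+\sigma(\mathbf X)\{\epsilon+\lambda I(\epsilon\ge z^*)\}$$
satisfies (2.2) and gives the same observed law. Its mean is $m+\lambda\Pr(\epsilon\ge z^*)\sigma$, and each of its expectiles increases strictly with $\lambda$. ∎

### S.2. Two lemmas

Throughout this section the distribution belongs to $\mathcal P$. Fix a unit vector $\boldsymbol\omega$ and restrict $L$ to the plane $\mathbf x=z\boldsymbol\omega$. The expectile line through $(z,t)$ has level $\rho=(m-t)/L$ and slope
$$s(z,t)=\frac{m_z-\rho L_z}{1+\rho F}.$$
The denominator is at least $1-F\geq 1/K$, so $s$ has three bounded derivatives. Let $D_j(v)$ be the $j$th derivative of $L$ at $(z,t)$ along the straight line with slope $s+v$. Put $\kappa=F_z+sf$.

**Lemma 1.** *For bounded $v$,*
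$$D_2=2v\kappa+v^2f,\qquad D_3=-3s_tD_2+3v^2\kappa_t+v^3f_t,\qquad |D_4|\le C(|D_2|+|D_3|+|v|^3).$$
*At $z=0$, $\kappa=H\,\boldsymbol\omega^T\mathbf b'(t)$.*

*Proof.* Let $L_{jk}$ be the derivative tensor of $L$ applied $j$ times to $(1,s)$ and $k$ times to $(0,1)$. Then $L_{11}=\kappa$ and
$$\partial_tL_{jk}=L_{j,k+1}+js_tL_{j-1,k+1}.$$
Since $L$ is affine along each expectile line, $L_{20}=L_{30}=L_{40}=0$. Differentiating in $t$ gives
$$L_{21}=-2s_t\kappa,\quad L_{31}=6s_t^2\kappa,\quad L_{12}=\kappa_t-s_tf,\quad L_{22}=-2s_{tt}\kappa-4s_t\kappa_t+2s_t^2f.$$
Substitute these into $D_j=\sum_k\binom jkv^kL_{j-k,k}$. This gives the first two identities, and
$$D_4=-(12s_t^2+6vs_{tt})D_2-8s_tD_3+O(|v|^3).$$
At $z=0$, write $b=\boldsymbol\omega^T\mathbf b$. Then $L_{10}=Lb$, so $\kappa=(Lb)'-s_tF$. By (2.4), this equals $Hb'$. ∎

Let $R$ and $Q$ be the population versions of $R_n$ and $Q_n$. For a candidate mean, write
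$$\tilde m-m=\delta_0+\boldsymbol\delta_1^T\mathbf x,\qquad \mathbf g(t)=\boldsymbol\delta_1-\delta_0\mathbf b(t),\qquad G=\max_{[t_1,t_2]}\|\mathbf g\|.$$
The vector $\mathbf g(t)$ vanishes exactly when $\tilde m-m$ is a multiple of $\ell_{\rho(t)}$. The next lemma is the quantitative form of the claim in Section S.1.

**Lemma 2.** *Suppose that $Q(\tilde m)<\eta$. Then:*

*(i) $G^3\le C\eta$.*

*(ii) $G\Delta\le C(\eta+G^2)$ and $\|\tilde m-m\|\Delta\le CG$.*

*(iii) If $\Delta=0$, then $G^2\le C\eta$.*

*(iv) Every admissible triple with $e(\mathbf 0)=t$ and $R(e,\ell)\le\eta$ satisfies*
$$|t+\tilde\rho L(\mathbf 0,t)-\tilde m(\mathbf 0)|\le C\eta,\qquad\|\nabla e-\mathbf s(t)\|\le C(G+\eta).$$

*Proof.* We have $|\delta_0|\Delta\le2G$ and $\|\boldsymbol\delta_1\|\le G+C|\delta_0|$. These give the second inequality in (ii). All the other left-hand sides are bounded, so we may assume that $\eta$ is small. We will choose a small radius $r$, and then the bound on $\eta$. Until $r$ is fixed, the constants $C$ do not depend on it.

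*Step 1: from moments to derivatives.* For each $t$ in the window there is a triple as in (iv). Take any such triple, and put
$$\zeta(\mathbf x)=L(\mathbf x,e(\mathbf x))-\ell(\mathbf x),\qquad\bar{\mathbf v}=\nabla e-\mathbf s(t).$$
The slope of $e$ is bounded. Thus for small $r$, the graph of $e$ over $\|\mathbf x\|\le r$ stays in the region of (C4). There $\zeta$ is the conditional mean of $(e-Y)_+-\ell$. Let $T$ be the cubic Taylor polynomial of $\zeta$ at the origin, and let $|T|$ be the sum of the absolute values of its coefficients.

Along the ray $z\boldsymbol\omega$, let $v(z)=\boldsymbol\omega^T\nabla e-s(z,e(z\boldsymbol\omega))$. The slope $s$ is constant along each expectile line, so $s_z+ss_t=0$. It follows that $dv/dz=-s_tv$, and hence $|v(z)|\le C\|\bar{\mathbf v}\|$.

For $j\ge2$, the $j$th derivative of $\zeta$ along the ray is $D_j(v(z))$. By Lemma 1 and Gronwall's inequality, the fourth derivative is at most $C(|T|+\|\bar{\mathbf v}\|^3)$ in absolute value. Therefore
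$$|\zeta(\mathbf x)-T(\mathbf x)|\le Cr^4(|T|+\|\bar{\mathbf v}\|^3),\qquad\|\mathbf x\|\le r.$$

Let $N^2=\mathrm E\{T(\mathbf X)^2I(\|\mathbf X\|\le r)\}$. By (C3) and scaling, $N\ge C^{-1}r^{p/2+3}|T|$. Using $T$ as an instrument and applying the Cauchy–Schwarz inequality,
$$N^2\le\eta|T|+CNr^{p/2+4}(|T|+\|\bar{\mathbf v}\|^3).$$
For small $r$, these two bounds imply
$$|T|\le C(\eta r^{-p-6}+r\|\bar{\mathbf v}\|^3).\tag{S.5}$$

*Step 2: the constant and linear terms.* From now on, functions are evaluated at $(\mathbf 0,t)$. We have $\zeta(\mathbf 0)=L-\ell(\mathbf 0)$ and $\nabla\zeta(\mathbf 0)=L\mathbf b+F\bar{\mathbf v}-\nabla\ell$. Combining these with $e+\tilde\rho\ell=\tilde m$ and (2.3) gives
$$(\tilde\rho-\rho(t))L=\delta_0+O(|T|),\qquad(1+\tilde\rho F)\bar{\mathbf v}=\mathbf g+O(|T|).\tag{S.6}$$
Here $1+\tilde\rho F\ge1/K$, and $\bar{\mathbf v}$ is bounded. For small $r$, (S.5) and (S.6) therefore give $\|\bar{\mathbf v}\|\le C(G+\eta r^{-p-6})$, and then
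$$|T|\le C\varepsilon,\qquad\text{where }\varepsilon=\eta r^{-p-6}+rG^3.$$

Put $\tilde H=H+\delta_0F$. By (S.6), $\tilde H=L(1+\tilde\rho F)+O(\varepsilon)$. We can make $\varepsilon$ as small as we wish by choosing $r$ and then $\eta$, so $\tilde H$ is bounded away from zero. So is $H=L(1+\rho F)$.

The function $\mathbf v(t)=\mathbf gL/\tilde H$ thus has a bounded derivative, and $\bar{\mathbf v}=\mathbf v+O(\varepsilon)$. Write $g,v,b$ for the components of $\mathbf g,\mathbf v,\mathbf b$ along $\boldsymbol\omega$. The quadratic and cubic terms of $T$ give, uniformly in $t$ and $\boldsymbol\omega$,
$$|D_2(v)|+|D_3(v)|\le C\varepsilon.\tag{S.7}$$

*Step 3: two nearly conserved quantities.* Primes denote derivatives in $t$, and $D_j$ now stands for $D_j(v(t))$. We have $g'=-\delta_0b'$ and $H'F-Hf=-fL$. With Lemma 1, these give
$$(g^2H/\tilde H)'=-\delta_0\frac g{\tilde H}\Big(2Hb'+\frac{gfL}{\tilde H}\Big)=-\delta_0D_2/L.$$
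Next, direct differentiation gives $vD_2'-v'D_2=2v^2\kappa'+v^2v'f+v^3f'$. Together with the formula for $D_3$, this yields
$$(v^3f-3vD_2)'=-2D_3-6(s_t+v')D_2.$$
By (S.7), both $g^2H/\tilde H$ and $v^3f$ vary by at most $C\varepsilon$ over the window.

Define
$$w=|g|^3(H/\tilde H)^{3/2},\qquad\tilde\Theta=fL^3/(H\tilde H)^{3/2}.$$
Then $w$ and $w\tilde\Theta=|v|^3f$ also vary by at most $C\varepsilon$. The ratio $\tilde H/F=H/F+\delta_0$ is positive and decreasing, so $\tilde\Theta/\Theta=(F/\tilde H)^{3/2}$ is increasing. By (C5),
$$\tilde\Theta(t_2)-\tilde\Theta(t_1)\ge\tilde\Theta(t_2)/2\ge1/C.$$
It follows that $w(t_2)\le C\varepsilon$, and hence $w\le C\varepsilon$ throughout the window. Since $\boldsymbol\omega$ is arbitrary,
$$G^3\le C(\eta r^{-p-6}+rG^3).$$
Now fix $r$ small enough to absorb the last term. This proves (i) and shows that $\varepsilon\le C\eta$. Part (iv) then follows from (S.6).

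*Step 4: the remaining bounds.* By (S.7), $v(2Hb'+vf)=O(\eta)$. If $\Delta=0$, then $b'=0$, and (iii) follows.

In general, $|(\boldsymbol\omega^T\mathbf g)(\boldsymbol\omega^T\mathbf b')|\le C(\eta+G^2)$ for every unit vector $\boldsymbol\omega$. The maximum of the left side over $\boldsymbol\omega$ is at least $\|\mathbf g\|\|\mathbf b'\|/2$. Hence
$$\int_{t_1}^{t_2}\|\mathbf g\|\,\|\mathbf b'\|\,dt\le C(\eta+G^2).$$
Start at a point where $\|\mathbf g\|=G$. The curve $\mathbf b$ has length at least $\Delta/2$ in one direction from that point. Along the first $\Delta/4$ of this length, $\|\mathbf g\|\ge G-|\delta_0|\Delta/4\ge G/2$. So the integral is at least $G\Delta/8$, which completes (ii). ∎

### S.3. Proof of Theorem 2

The functions averaged in $R_n$, over all admissible triples, form a VC-subgraph class with envelope $C(1+|Y|)$. For such a class, the expected supremum of the centered empirical mean is at most a constant times $n^{-1/2}$ times the $L^2$ norm of the envelope [21, Theorem 2.14.1]. Therefore
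$$Z_n:=\sup|R_n-R|=O_p(n^{-1/2}).$$
By (2.3) and (C4), $Q(m)=0$. Hence $Q(\hat m)<\eta$, where $\eta=2Z_n+2n^{-1/2}$.

In case (a), Lemma 2(i) gives $G=O_p(n^{-1/6})=o_p(\Delta_n)$. The term $G^2$ in Lemma 2(ii) can then be absorbed, so
$$G=O_p(n^{-1/2}\Delta_n^{-1}),\qquad\|\hat m-m\|=O_p(n^{-1/2}\Delta_n^{-2}).\tag{S.8}$$

The map $e\mapsto e+\rho(e-Y)_+$ has slope at least $\min(1,1+\rho)$. With probability tending to one, the left side of (3.1) divided by $n$ is thus the gradient of a uniformly strongly convex function. At $e_\pi$ it has size $O_p(n^{-1/2}+\|\hat m-m\|)$, by (2.3). This bounds $\|\hat e_\pi-e_\pi\|$.

In case (b), $G=\|\hat{\mathbf m}_1-\mathbf m_1\|$, and Lemma 2(iii) applies. ∎

### S.4. Proof of Theorem 3

Let $\mathbf X$ be uniform on a centered open rectangle with distinct side lengths. Use the models of Section 5 with $z=\varepsilon x_1$, where $\varepsilon$ is now a small positive number.

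Let $\tau_\pi\in(0,1)$ be the $\pi$th expectile of the base law with $d=0$. Choose $0<t_1<\tau_\pi<t_2<c<c'<1$. Since $\Theta(t)\to0$ as $t\to0$, uniformly for small $d$, condition (C5) holds for small $t_1$. The other conditions hold for small $h$ and $\varepsilon$ and for large $K$. The departure $\Delta$ equals $\varepsilon$ times the oscillation of $b$ on the window.

Given $z$, the observed response has mass $L_t(z,0+)$ at $0$, density $L_{tt}$ on $(0,c)$, and mass $1-L_t(z,c)$ at $c$. All three are bounded away from zero. Suppose that two functions $L$, with their first two $t$-derivatives, differ by $O(a)$ on $[0,c']$. Then the divergence $\mathrm{KL}$ between the two observed samples is $O(na^2)$.

We use the two-point bound that every test has an error probability of at least $\frac14e^{-\mathrm{KL}}$ under one of the two laws [20, Theorem 2.2]. Taylor expansion is justified because $L$ is jointly smooth in $(d,k,z,t)$ for $t\in[0,c']$.

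(a) Compare $M(0,1,q)$ with $M(d_0,-1,q)$, and let $s$ and $\tilde s$ be their slope functions. Choose $q$ to solve the linear differential equation
$$q'=-(s+\tilde s)/4,\qquad q(0)=0.$$
By (5.2), the difference between the two values of $L_{zz}(0,t)$ is
$$-(s-\tilde s)\{2q'+(s+\tilde s)/2\}=0.$$
The two functions $L$ therefore differ by $O(\varepsilon^3)$.

When $d_0=0$, the solution is $q=0$, and $b=\pm F_0/H_0$ is strictly monotone. By continuous dependence on $d_0$, we can fix $d_0>0$ so that both functions $b$ are nonconstant on the window. Take $\varepsilon$ to be a large enough fixed multiple of $\Delta_n$. Then both models belong to $\mathcal P(\Delta_n)$. Their means at the origin differ by $d_0$, and $\mathrm{KL}\le Cn\Delta_n^6$.

(b) Compare $M(0,1,0)$ with $M(d,1,0)$, again with $\varepsilon\asymp\Delta_n$. The difference between their functions $L$ vanishes at $d=0$. By (5.2), it also vanishes at $z=0$, together with its first $z$-derivative. So it is $O(d\varepsilon^2)$. Take $d=n^{-1/2}\Delta_n^{-2}$, which is at most $\Delta_0$. Then $\mathrm{KL}=O(1)$, and the means at the origin differ by $d$.

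In both comparisons, $\mu_\pi$ lies in the window and solves $\mu_\pi+\rho L_0(\mu_\pi)=m_0$ with the same $L_0$. The two values of $\mu_\pi$ therefore differ by at least a constant times the difference in $m_0$. This gives the bounds for $e_\pi$.

(c) Compare $M(0,0,0)$, in which $Y^*$ is independent of $\mathbf X$, with $M(0,1,0)$. Their functions $L$ differ by $O(\varepsilon^2)$, and their mean slopes differ by $\varepsilon$. Take $\varepsilon=n^{-1/4}$. ∎

### S.5. Proof of Theorem 4

*Upper bounds.* Under (C6), the sample eigenvectors are within $O_p(n^{-1/2})$ of the population ones, up to sign. So (3.2) is $O_p(n^{-1/2})$ at the true parameters, and hence at the minimizer. Write $e=\hat e_\pi^E$ and $t=e(\mathbf 0)$. For some $\eta=O_p(n^{-1/2})$,
$$Q(\hat m^E)<\eta,\qquad R(e,\ell)\le\eta,\qquad\mathrm{dist}(\nabla e,\mathcal S_u)\le\eta.$$

Since $\boldsymbol\beta_\pi\in\mathcal S_u$, the vector $\nabla e-\boldsymbol\beta_\pi$ is within $\eta$ of $\mathcal S_{2u}$. Lemma 2(iv) and (4.1) then give
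$$|t-\mu_\pi|\le C(G+\eta).$$
Compare the first bound in Lemma 2(iv) with $\mu_\pi+\rho L(\mathbf 0,\mu_\pi)=m_0$. This gives $|\delta_0|\le C(G+\eta)$. Also $\|\boldsymbol\delta_1\|\le G+C|\delta_0|$, and $\mathbf s$ is Lipschitz. Hence
$$\|\hat m^E-m\|+\|\hat e_\pi^E-e_\pi\|\le C(G+\eta).$$
Parts (a), (b) and (c) follow from Lemma 2(i), the argument for (S.8), and Lemma 2(iii), respectively.

*Lower bounds.* Use the design of Section S.4, whose principal axes are the coordinate axes. Fix a small vector $\boldsymbol\alpha$ with no zero coordinate, and put $\sigma(\mathbf x)=1+\boldsymbol\alpha^T\mathbf x$. Let $Y_0$ follow $M(0,k,0)$ at $z=\varepsilon x_1/\sigma(\mathbf x)$, and set
$$Y^*=\tau_\pi+\sigma(\mathbf X)(Y_0-\tau_\pi).$$
Its expectiles are
$$\tau+(\tau-\tau_\pi)\boldsymbol\alpha^T\mathbf x+\varepsilon k\,\frac{L_0(\tau)}{H_0(\tau)}\,x_1,\qquad0<\tau<1.$$

Thus (2.2) holds and $\boldsymbol\beta_\pi\in\mathcal S_1$. Since $2u<p$, the left side of (4.1) is at least
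$$|t-\tau_\pi|\,(\min_j|\alpha_j|-C\varepsilon).$$
So the model belongs to $\mathcal P^E$ for small $\varepsilon$ and large $K$. When $|k|$ is near one, $\Delta\asymp\varepsilon$. Because $\boldsymbol\alpha$ is small, $Y$ is a function of $\mathbf X$ and $\min(Y_0,c')$, and the divergence bounds of Section S.4 apply with $c'$ in place of $c$.

For (a), take $k=\pm1$ and $\varepsilon=n^{-1/6}$. By (5.2), $\mathrm{KL}=O(n\varepsilon^6)=O(1)$. The two values of $\boldsymbol\beta_\pi$ differ by a constant times $n^{-1/6}$.

For (b), take $k=1$ and $k=1+\lambda$, with $\varepsilon\asymp\Delta_n$ and $\lambda=n^{-1/2}\varepsilon^{-2}\to0$. Then $\mathrm{KL}=O(n\lambda^2\varepsilon^4)=O(1)$. The two values of $\boldsymbol\beta_\pi$ differ by a constant times $\lambda\varepsilon\asymp n^{-1/2}\Delta_n^{-1}$. ∎
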